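\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\M}{\mathbb M}
\newcommand{\X}{\mathbf X}
\newcommand{\bS}{\mathbf S}
\newcommand{\U}{\mathbf U}
\newcommand{\W}{\mathbf W}
\newcommand{\bv}{\mathbf v}
\newcommand{\ba}{\boldsymbol\alpha}
\newcommand{\bb}{\boldsymbol\beta}
\newcommand{\bD}{\boldsymbol\Delta}
\newcommand{\Rate}{\mathcal R_N}
\newcommand{\POR}{\mathcal P_{\rm OR}}
\newcommand{\PPS}{\mathcal P_{\rm PS}}
\newcommand{\PDR}{\mathcal P_{\rm DR}}
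\newcommand{\ind}{\perp\!\!\!\perp}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\logit}{\operatorname{logit}}
\newcommand{\wh}{\widehat}

\title{Beyond the Effective Sample Size: Minimax Model Doubly Robust Inference under Non-uniformly Decaying Labeling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the decaying missing-at-random framework, only $n$ of $N$ units are expected to carry a usable label. Precision is usually summarized by the effective sample size $Na_N$, where $a_N$ is the harmonic mean of the propensity score $\gamma(\X)$. The high-dimensional model doubly robust theory of Zhang, Chakrabortty and Bradic requires $Na_N\asymp n$. We find the minimax rate for a counterfactual mean without this restriction. We assume conditionally sub-Gaussian noise and features, well-conditioned labeled features, and an outcome regression and log-odds that are sparse linear up to bounded errors. One of the two models, not known which, is exactly $s$-sparse linear in the $d$ features. With $k=s\log d=o(n)$, the rate is
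\[
\rho_1+\sqrt{k/n}\,\rho_k,\qquad\text{where }\rho_j>0\text{ solves }\ \rho^2=\E\min\{\rho,\ j/(N\gamma(\X))\}.
\]
A convex-programming estimator attains it without knowing the $\rho_j$. For $s\le d^{c_0}$ with $c_0<1/2$, a matching lower bound holds at every distribution of the propensity score on $(0,1/4]$, provided the logistic model may contain a known offset. Thus $k=O(\sqrt n)$ always suffices for the best possible error $\rho_1$, however small $Na_N$ is. In an example with three strata and $1\ll Na_N\ll n$, normal inference at rate $(Na_N)^{-1/2}$ is possible exactly when $k=o(\sqrt n+n/(Na_N))$. In the same example, each model alone can allow error $n^{-1/3}$ while their union has minimax rate $n^{-1/6}$.
\end{abstract}

\noindent\emph{Keywords:} causal inference; labeling bias; limited overlap; minimax lower bound; model double robustness; semi-supervised learning.

\section{Introduction}

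Semi-supervised (SS) data sets record covariates and treatments for many units and outcomes for few. The few are seldom a random subsample. In a network of hospitals, for instance, chart review may be routine at one site and rare at another that treats just as many patients. There are then two sample sizes. One is the number of labels. The other, which can be far smaller, is what those labels are worth after reweighting to the whole population.

\citet{ZCB}, henceforth ZCB, study treatment effects in such data through their decaying missing-at-random (MAR) framework. Their bias-reduced SS (BRSS) estimator is \emph{model doubly robust} (model DR): under sparsity conditions, it is asymptotically normal if either of two high-dimensional working models is correct. That result assumes that the two sample sizes have the same order. We ask how far it can be extended when they do not, and which of the two limits the sparsity.

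\subsection{SS causal inference with strong labeling bias: non-uniform decay}

We observe $N$ independent copies of $(\X,T,R,RY)$. Here $\X$ holds the covariates, $T\in\{0,1\}$ is the treatment, $Y=Y(T)$ is the outcome, and $R$ indicates that $Y$ is recorded. The law may change with $N$. Our target is $\theta_1=\E\{Y(1)\}$. The other arm is symmetric, and the average treatment effect (ATE) is $\theta_1-\theta_0$. The outcome $Y(1)$ is seen when $\Gamma:=TR=1$. The outcome regression (OR), the product propensity score (PS) and the two sample sizes are
\begin{align*}
&\textbf{OR:}&&m(\X):=\E\{Y(1)\mid\X\},\\
&\textbf{PS:}&&\gamma(\X):=\P(\Gamma=1\mid\X),\\
&\textbf{expected number of labels:}&&n:=N\gamma_N,\quad\gamma_N:=\E\{\gamma(\X)\},\\
&\textbf{effective sample size:}&&Na_N,\quad a_N:=1/\E\{1/\gamma(\X)\}.
\end{align*}

\begin{assumption}[Identification]\label{a:basic}
$T\ind Y(1)\mid\X$ and $R\ind Y\mid(T,\X)$. For a constant $K\ge2$, we have $0<\gamma(\X)\le1-1/K$.
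\end{assumption}

It follows that $\Gamma\ind Y(1)\mid\X$. We always have $a_N\le\gamma_N$. We call the decay \emph{non-uniform} when $a_N\ll\gamma_N$, and we allow $a_N=0$.

\paragraph{Challenges and objectives.}
The rate DR result of ZCB (their Theorem 2.2) allows non-uniform decay, but needs both models to be correct. Their model DR results (Theorems 4.1 and 4.2) keep the working log-odds within a constant of $\log\gamma_N$, and have $a_N\asymp\gamma_N$. Since $Na_N$ governs the variance, it is natural to expect a general sparsity condition of the form $s\log d\ll\sqrt{Na_N}$. We seek the exact condition, which turns out to be weaker.

\subsection{Our contributions}

The results use the assumptions of Section \ref{s:upper}: conditionally sub-Gaussian features and noise, a well-conditioned labeled Gram matrix, and bounded misspecification. Let $s$ bound the sparsity of the correct model, and put
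\[
k:=s\log d,\qquad\delta:=\sqrt{k/n}.
\]

\paragraph{The minimax rate.}
Section \ref{s:prelim} defines a truncated version $\rho_j$ of $\{j/(Na_N)\}^{1/2}$. Roughly, $\rho_j$ is the largest share of the population that can hold only $j$ expected labels. We prove that the minimax rate of model DR estimation is
\begin{equation}\label{e:rate}
\Rate(s):=\rho_1+\delta\rho_k .
\end{equation}
The upper bound (Theorem \ref{t:upper}) adapts to the unknown overlap. The lower bound (Theorem \ref{t:lower}) matches it up to constants for $s\le d^{c_0}$, $c_0<1/2$. With a known offset allowed in the logistic model, it holds separately at every distribution of the PS on $(0,1/4]$.

\paragraph{The exact sparsity condition for inference.}
Suppose that $\rho_1\gg n^{-1/2}$ and that the weights satisfy a Lindeberg condition. Then normal inference at rate $\rho_1$ is possible exactly when $\delta\rho_k=o(\rho_1)$ (Theorems \ref{t:clt} and \ref{t:lower}). This condition always holds if $k=o(\sqrt n)$, and poor overlap can relax it. In Example \ref{x:three} with $Na_N\asymp n^{1/4}$, it reads $k=o(n^{3/4})$. The sparsity can therefore far exceed the effective sample size.

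\paragraph{A polynomial cost of double robustness.}
When $a_N\asymp\gamma_N$, the union of the two models has the rate of the harder one. Under non-uniform decay the union can be slower than both by a factor of order $n^{1/6}$, and for the classes studied here this is the largest possible factor (Corollary \ref{c:price}).

\paragraph{Organization.}
Section \ref{s:prelim} introduces $\rho_j$ and three examples. Section \ref{s:est} constructs the estimator, and Section \ref{s:theory} states the theory. Section \ref{s:compare} compares it with earlier work, and Section \ref{s:disc} concludes. All proofs are in the Supplement.

\paragraph{Notation.}
Limits are taken along sequences of laws with $n,d\to\infty$. A statement that holds along every sequence in a class is uniform over that class. The constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, do not depend on $N$. We write $g$ for the logistic function, $\phi$ and $\Phi$ for the standard normal density and distribution function, and $\|\cdot\|_{\psi_2}$ for the sub-Gaussian norm. The norm $\|\bv\|_{(s)}$ is the Euclidean norm of the $s$ entries of $\bv$ that are largest in magnitude. We drop the argument $\X$ where possible.

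\section{Preliminaries: a truncated effective sample size}\label{s:prelim}

For $j>0$, the function
\[
F_j(\rho):=\E\Big[1\wedge\frac{j}{N\gamma(\X)\rho}\Big]
\]
is continuous and non-increasing, and tends to one as $\rho\downarrow0$. Let $\rho_j\in(0,1]$ be its unique fixed point. Put
\[
h_j:=1\wedge\frac{j}{N\gamma(\X)\rho_j},\qquad\eta_N:=\frac{\E(h_1^2)}{\rho_1}\le1 .
\]
By definition,
\begin{equation}\label{e:h}
\E(h_j)=\rho_j,\qquad N\,\E(\gamma h_j^2)\le j .
\end{equation}

\begin{lemma}[Properties of $\rho_j$]\label{l:rho}
\emph{(a)} For every $\rho>0$, $\rho_j$ lies between $\rho$ and $F_j(\rho)$.

\emph{(b)} For $t\ge1$, $\rho_j\le\rho_{tj}\le\sqrt t\,\rho_j$.

\emph{(c)} For $j\le n$, $\frac12\sqrt{j/n}\le\rho_j\le\sqrt{j/(Na_N)}$.

\emph{(d)} Suppose that $a_N>0$ and that $a_N\E[\gamma^{-1}1\{\gamma^{-1}>t\sqrt{N/a_N}\}]\to0$ for every $t>0$. Then $\rho_1\sqrt{Na_N}\to1$ and $\eta_N\to0$.
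\end{lemma}

Under the Lindeberg condition in (d), $\rho_1$ is the familiar rate. Even then, $\rho_k$ may be far below $\sqrt{k/(Na_N)}$. The following examples are verified in Section \ref{s:A}.

\begin{example}[Three strata]\label{x:three}
Let $Z=1$ with probability $1/H$, and let $Z$ be uniform on $\{-1,0\}$ otherwise. Take $\gamma=g(\beta_0+Z\log H)$, with $3\le H\le n$ and $N\ge CHn$. Then $Na_N\asymp n/H$ and
\[
\rho_j\asymp1\wedge\sqrt{jH/n},\qquad
\Rate(s)\asymp\sqrt{\frac Hn}+\min\Big\{\frac{k\sqrt H}{n},\sqrt{\frac kn}\Big\}.
\]
Hence $\delta\rho_k=o(\rho_1)$ if and only if $k=o(\sqrt n+H)$.
\end{example}

\begin{example}[Polynomial tails]\label{x:poly}
Suppose that $\P(\gamma\le t\gamma_N)\asymp t^\kappa$ for $0<t\le1$, where $0<\kappa<1$. Then $a_N=0$, and $\rho_j\asymp(j/n)^{\kappa/(1+\kappa)}$ for $j\le n$. We have $\Rate(s)\asymp\rho_1$ exactly when $k\lesssim n^{(1+\kappa)/(1+3\kappa)}$. This exponent rises from $1/2$ to $1$ as overlap worsens.
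\end{example}

\begin{example}[A Gaussian risk score]\label{x:gauss}
Let $Z$ be standard normal, conditioned on $|Z|\le2\sqrt{\log n}$. Take $\gamma=g(\beta_0-Z\sqrt{b\log n})$, with $0<b<1/2$ and $N\ge n^3$. Then $Na_N\asymp n^{1-b}$. The two terms of \eqref{e:rate} cross at $k=n^{t(b)+o(1)}$, where
\[
t(b)=\tfrac12\ \text{ for }b\le\tfrac14,\qquad
t(b)=1-\tfrac19\big(\sqrt{2b}+\sqrt{3-4b}\,\big)^2\ \text{ for }b>\tfrac14 .
\]
The exponent approaches $5/9$ as $b\uparrow1/2$.
\end{example}

\section{The twice-truncated estimator}\label{s:est}

Let $\bS=\varphi(\X)\in\mathbb R^d$ be the features and $o(\X)$ a known offset. The working models are $\bS^\top\ba$ for the OR and $g\{o(\X)+\bS^\top\bb\}$ for the PS. The offset can encode a stratified labeling design, and it may be zero. No bound is placed on the offset or on the size of $\bb$.

Split the data into four folds $\mathcal I_1,\dots,\mathcal I_4$ of size $M=N/4$, assumed to be an integer. Write $\P_l$ for the average over $\mathcal I_l$. The inputs are $s$ and two tuning constants $A_0$ and $A$.

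\paragraph{Step 1: pilot fits.}
With $\lambda=A_0(\log d\sum_{\mathcal I_1}\Gamma_i)^{1/2}$, compute
\begin{align*}
\wh\ba&\in\arg\min_{\mathbf a}\ \sum_{i\in\mathcal I_1}\Gamma_i(Y_i-\bS_i^\top\mathbf a)^2/2+\lambda\|\mathbf a\|_1,\\
\wh\bb&\in\arg\min_{\mathbf b}\ \sum_{i\in\mathcal I_1}\big[\log\{1+e^{o(\X_i)+\bS_i^\top\mathbf b}\}-\Gamma_i\bS_i^\top\mathbf b\big]+\lambda\|\mathbf b\|_1 .
\end{align*}
Set $\wh\gamma=g(o+\bS^\top\wh\bb)$, $\wh r=Y-\bS^\top\wh\ba$ and $\widetilde\bS=(1-\wh\gamma)\bS$.

\paragraph{Step 2: two truncation levels.}
For $j\in\{1,k\}$, let $\wh\rho_j$ solve $\rho=\P_2[1\wedge j/(N\wh\gamma\rho)]$. Define
\[
\wh w_j:=\frac1{\wh\gamma}\wedge\frac{N\wh\rho_j}{j},\qquad
\wh h_j:=\frac{j\wh w_j}{N\wh\rho_j},\qquad
\nu:=1+\frac{\wh h_1}{\wh\rho_1}.
\]

\paragraph{Step 3: corrections at the level $k$.}
Over vectors $\mu$ and $\xi$ indexed by $\mathcal I_4$, solve the convex programs
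\begin{align}
\wh\mu&\in\arg\min\ \P_4(\nu\mu^4)&&\text{subject to}\quad
\big\|\P_4(\mu\widetilde\bS)-\P_3(\Gamma\wh w_k\wh r\,\widetilde\bS)\big\|_{(s)}\le A\wh\rho_k,\label{e:mu}\\
\wh\xi&\in\arg\min\ \P_4(\Gamma\xi^2)&&\text{subject to}\quad
\big\|\P_4[\{\Gamma(\wh w_k+\xi)-1\}\bS]\big\|_{(s)}\le A\wh\rho_k.\label{e:xi}
\end{align}
If any program in Steps 1 or 3 has no solution, use the zero vector. Note that $\wh\mu$ uses only the covariates of the fourth fold.

\paragraph{Step 4: estimation at the level $1$.}
The estimator and its variance estimate are
\begin{equation}\label{e:est}
\wh\theta_1:=\P_4\big[\bS^\top\wh\ba+\wh\mu+\Gamma(\wh w_1+\wh\xi)(\wh r-\wh\mu)\big],\qquad
\wh V:=M^{-1}\P_4\big[\Gamma\wh w_1^2(\wh r-\wh\mu)^2\big].
\end{equation}

\paragraph{The role of the two levels.}
Program \eqref{e:xi} is a form of residual balancing \citep{AIW}, and \eqref{e:mu} is a form of the cross-sample correction of \citet{WS}. \citet{LWW} combined such corrections under strict overlap. What we add is the separation of the two truncation levels. Step 4 estimates one average and needs only light truncation. Step 3 controls all $s$-sparse directions at once, which takes about $k$ labels. It therefore gives up on a part of the population of mass about $\rho_k$. On that part, the pilot error $\delta$ is left uncorrected. This produces the term $\delta\rho_k$.

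The choice of pilots also matters. For a standardized feature independent of the PS, the score of the calibration loss used by ZCB has variance $1/a_N-1$, so its noise level is governed by $Na_N$. The unweighted pilots in Step 1 use all $n$ labels.

\section{Theoretical results}\label{s:theory}

\subsection{Asymptotic properties of the estimator}\label{s:upper}

The constants $K\ge2$ and $\sigma\ge1$ are fixed, except where Proposition \ref{p:grow} is invoked.

\begin{assumption}[Features]\label{a:feat}
There are a function $Z$ of $\X$ and a function $\bar\gamma(Z)$, neither of which need be known, such that $|\log\{\gamma(\X)/\bar\gamma(Z)\}|\le K$. For every unit vector $\bv$, we have $\|\bS^\top\bv\|_{\psi_2}\le\sigma$ conditionally on $Z$, and $\E\{(\bS^\top\bv)^2\mid\Gamma=1\}\ge\sigma^{-2}$.
\end{assumption}

\begin{assumption}[Bounded misspecification]\label{a:approx}
We have
\[
m=\bS^\top\ba+b_m(\X),\qquad\logit\gamma=o(\X)+\bS^\top\bb+b_\gamma(\X),
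\]
with $|b_m|,|b_\gamma|\le K$ and $\|\ba\|_2^2\le KN/n$. The vectors $\ba$ and $\bb$ have at most $\bar s$ nonzero entries, where $\bar s\ge s\ge1$ and $\bar s\log d=o(n)$.
\end{assumption}

\begin{assumption}[Noise]\label{a:noise}
Given $\X$, the noise $\varepsilon=Y(1)-m(\X)$ has $\psi_2$-norm at most $K$ and variance at least $1/K$.
\end{assumption}

Assumption \ref{a:feat} asks that the features be sub-Gaussian within strata of comparable PS. If $\gamma(\X)\asymp\gamma_N$, one stratum suffices. The functions $b_m$ and $b_\gamma$ need only be bounded, and the pseudo-true coefficients of a wrong model need not be sparse. The bound on $\|\ba\|_2$ lets the signal grow. It serves only to keep $\Var(m)/N\lesssim1/n$.

Among the laws satisfying Assumptions \ref{a:basic}--\ref{a:noise}, define
\[
\POR(s):=\{b_m=0,\ \|\ba\|_0\le s\},\qquad\PPS(s):=\{b_\gamma=0,\ \|\bb\|_0\le s\},
\]
and $\PDR(s):=\POR(s)\cup\PPS(s)$. We take $A_0$ large enough given $(K,\sigma)$, and then $A$ large enough given $(K,\sigma,A_0)$.

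\begin{theorem}[Upper bound]\label{t:upper}
Along every sequence in $\PDR(s)$,
\[
\wh\theta_1-\theta_1=O_p(\rho_1+\delta\rho_k).
\]
\end{theorem}

\begin{theorem}[Asymptotic normality]\label{t:clt}
Consider a sequence in $\PDR(s)$ with $\sqrt n\rho_1\to\infty$ and $\eta_N\to0$. If $\delta\rho_k=o(\rho_1)$, then
\[
(\wh\theta_1-\theta_1)/\wh V^{1/2}\xrightarrow{d}\mathcal N(0,1),\qquad\wh V=O_p(\rho_1^2).
\]
\end{theorem}

\begin{remark}[Which sample size matters]
Lemma \ref{l:rho}(b) gives $\delta\rho_k\le(k/\sqrt n)\rho_1$. Hence $s\log d=o(\sqrt n)$ is always a sufficient sparsity condition, whatever the value of $a_N$. In Example \ref{x:three}, the other two conditions of Theorem \ref{t:clt} hold when $1\ll H\ll n$, since $h_1\lesssim\sqrt{H/n}$.
\end{remark}

Example \ref{x:three} satisfies Assumption \ref{a:feat} with $Z$ as a feature and no offset. Examples \ref{x:poly} and \ref{x:gauss} satisfy it when the unbounded part of the log-odds is an offset. If $Z$ is a feature with an unknown coefficient in Example \ref{x:gauss}, then $\sigma$ has order $\sqrt{\log n}$. The next result covers that case when the PS model is correct.

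\begin{proposition}[A growing index]\label{p:grow}
Allow $\sigma\le(\log n)^{C}$, and suppose that $\bar s\log d\le n^{1-c}$. If $A_0$ and $A$ are suitable powers of $\log n$, then along every sequence in $\PPS(s)$ we have $\wh\theta_1-\theta_1=O_p\{\Rate(s)(\log n)^{C'}\}$ for a constant $C'$.
\end{proposition}

\subsection{Matching lower bounds}

A \emph{base design} consists of a covariate $Z$, features $\U=\U(Z)\in\mathbb R^{d_0}$ with first entry one, and a PS $\gamma_0(Z)=g\{o(Z)+\U^\top\bb_0\}\le1/4$. The dimension $d_0$ is fixed. We require, for some $\sigma_0\ge1$,
\[
\|\U\|_2\le\sigma_0,\qquad\E(\gamma_0\U\U^\top)\succeq\sigma_0^{-2}\,\E(\gamma_0)\,I .
\]
The choice $\U=1$, $\bb_0=0$ and $o=\logit\gamma_0$ allows any distribution of $\gamma_0(Z)$ on $(0,1/4]$. Example \ref{x:three} is a base design with $\U=(1,Z)$ and $o=0$.

We append further covariates $\W\in\mathbb R^{d-d_0}$, so that $\X=(Z,\W)$ and $\bS=(\U,\W)$. In this subsection, $n$, $\delta$, $\rho_j$ and $\Rate(s)$ refer to the base design. For a class $\mathcal P$, let $\mathcal P^\circ$ contain those laws in $\mathcal P$ whose own values of $n$ and of every $\rho_j$ are within a factor of four of the base values.

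\begin{theorem}[Lower bound]\label{t:lower}
Take any sequence of base designs. Suppose that $2d_0\le s\le d^{c_0}$ for a fixed $c_0<1/2$, and that $K$ and $\sigma/\sigma_0$ exceed an absolute constant. Let $\mathcal P$ be either
\[
\text{\emph{(a)} }\ \POR(s)\cup\PPS(d_0),\qquad\text{or}\qquad
\text{\emph{(b)} }\ \PPS(s),\ \text{ with }k\log N\le n .
\]
\emph{(i)} For a constant $c>0$ depending only on $c_0$, and all large $N$,
\[
\inf_{\widetilde\theta}\ \sup_{P\in\mathcal P^\circ}P\big\{|\widetilde\theta-\theta_1|\ge c\,\Rate(s)\big\}\ge1/3 .
\]
\emph{(ii)} Unless $\delta\rho_k=o(\rho_1)$, no statistics $(\widetilde\theta,\widetilde V)$ satisfy both $(\widetilde\theta-\theta_1)/\widetilde V^{1/2}\xrightarrow{d}\mathcal N(0,1)$ and $\widetilde V=O_p(\rho_1^2)$ along every sequence in $\mathcal P^\circ$.
\end{theorem}

Both classes lie in $\PDR(s)$. By Theorem \ref{t:upper}, $\Rate(s)$ is therefore the minimax rate over each $\mathcal P^\circ$ and over $\PDR(s)^\circ$.

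\begin{remark}[Scope of the lower bound]
The laws in the proof have $\theta_0=0$ and $\P(T=1\mid\X)\in[1/3,5/6]$. The bound thus holds for the ATE under strict treatment overlap. Moreover, in each law all but at most $s$ features are independent Gaussian noise. By Jensen's inequality, those features cannot lower a population loss that is convex in the linear predictor. Assuming that both pseudo-true parameters of ZCB are $s$-sparse would not remove the bound.
\end{remark}

\begin{corollary}[The cost of not knowing which model is correct]\label{c:price}
In the setting of Theorem \ref{t:lower}(a), let $\log d\lesssim\sqrt n$. The minimax rates are
\[
n^{-1/2}+k/n\ \text{ over }\POR(s)^\circ,\qquad
\rho_1\ \text{ over }\PPS(d_0)^\circ,\qquad
\rho_1+\delta\rho_k\ \text{ over their union}.
\]
The third exceeds the larger of the first two by a factor $O(n^{1/6})$. This order is attained in Example \ref{x:three} with $H\asymp n^{1/3}$, $k\asymp n^{2/3}$ and $d\asymp n^2$. There the three rates are $n^{-1/3}$, $n^{-1/3}$ and $n^{-1/6}$.
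\end{corollary}

In that example, the regression and weighting estimates can differ by $n^{-1/6}$. One explanation is a nonlinear outcome in the poorly labeled stratum. Another is selection within that stratum along a sparse direction that weakly predicts the outcome. The stratum has too few labels to tell these apart.

\subsection{Theoretical properties of the pilot estimators}

\begin{theorem}[Pilot rates]\label{t:pilot}
Under Assumptions \ref{a:basic}--\ref{a:noise}, the following hold with probability tending to one. The errors $\bD_\alpha=\wh\ba-\ba$ and $\bD_\beta=\wh\bb-\bb$ have Euclidean norm at most $C$. On $\POR(s)$ with $\bD=\bD_\alpha$, and on $\PPS(s)$ with $\bD=\bD_\beta$,
\[
\|\bD\|_2\le C\delta,\qquad\|\bD\|_1\le4\sqrt s\,\|\bD\|_2 .
\]
\end{theorem}

\citet{ZCBa} obtained the rate $\delta$ for an offset logistic lasso in a setting with $a_N\asymp\gamma_N$. We need it for arbitrary $a_N$, together with stability under misspecification.

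\section{Comparative analysis}\label{s:compare}

\begin{table}[ht]
\centering\small
\caption{Conditions for normal inference with sparse working models. Each row has further regularity conditions. Here $s_\alpha$ and $s_\beta$ are the two working sparsities, and $L=\log d$.}\label{tab}
\begin{tabular}{llll}
\toprule
Work&Overlap&Correct models&Sparsity condition\\
\midrule
\citet{ZCBa}&decaying&both&$s_\alpha s_\beta L^2\ll Na_N$\\
\citet{LWW}&strict&either&$k\ll\sqrt N$\\
ZCB, Theorem 4.1(a)&$a_N\asymp\gamma_N$&either&$s_\beta L\ll\sqrt n$, $s_\alpha\sqrt{s_\beta}L^{3/2}\ll n$\\
ZCB, Theorem 4.1(b)&$a_N\asymp\gamma_N$&OR&$s_\alpha L\ll\sqrt n$\\
Theorems \ref{t:clt}, \ref{t:lower}&$\rho_1\gg n^{-1/2}$, $\eta_N\to0$&either&$\delta\rho_k\ll\rho_1$ (also necessary)\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Strict overlap, a special case when $\gamma(\X)\asymp1$.}
High-dimensional model DR inference was developed by \citet{SRR} and \citet{Tan}, among others. \citet{AIW}, \citet{WS} and \citet{LWW} need only the correct model to be sparse. \citet{Gu} extends related corrections to black-box learners. Under strict overlap, \eqref{e:rate} is the familiar $n^{-1/2}+k/n$. Lower bounds of this kind are due to \citet{CG} for regression coefficients and to \citet{BCNZ} under approximate sparsity. Like theirs, our proof mixes over sparse directions. Our perturbation, however, has constant size where labels are scarce. We hide it by matching the conditional law of the labeled outcome exactly. We then use a Hermite correlation bound, as in \citet{DKS}.

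\paragraph{Uniform decay, a special case when $a_N\asymp\gamma_N$.}
Here Lemma \ref{l:rho}(c) again gives the rate $n^{-1/2}+k/n$. Table \ref{tab} lists the conditions of ZCB and of the earlier mean estimator of \citet{ZCBa}. In this regime $n$ and $Na_N$ are interchangeable, so the phenomena of Section \ref{s:theory} cannot appear. ZCB also cover a less sparse correct OR paired with a very sparse PS working model. We do not study that class.

\paragraph{Limited overlap.}
\citet{KT} showed that heavy-tailed weights can rule out the root-$n$ rate. \citet{MW} analyze trimmed weighting. \citet{Dorn} gives conditions on black-box nuisance errors under which thresholded DR $t$-statistics are valid, with necessity results for those estimators. Our lower bound applies to all estimators, and our upper bound allows one nuisance estimate to be inconsistent. For convex outcome classes, optimal risk under weak overlap is studied by \citet{AK} and \citet{MDWB}. The term $\rho_1$ is a modulus of continuity in the sense of \citet{Donoho}, and we claim no novelty for it. The new term is $\delta\rho_k$.

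\section{Discussion}\label{s:disc}

Under non-uniform decay, no single sample size describes model DR inference. The label count sets the pilot error, $\rho_1$ sets the sampling error, and $\rho_k$ sets how much of the pilot error cannot be removed.

Several questions remain open. We have determined rates and not constants, and the four-fold split loses efficiency. The estimator needs $s$ and large enough tuning constants. The upper bound assumes bounded misspecification. For a growing index with an unknown coefficient, it is proved only under a correct PS model and up to logarithms. We also do not determine the rate when both models are known to be correct.

\appendix
\bigskip
\begin{center}\large\textbf{Supplement}\end{center}

\section{Preliminary lemmas}\label{s:A}

We use three elementary facts. First, splitting off the $s$ largest entries of $\bv$ gives
\begin{equation}\label{e:norm}
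\|\bv\|_{(s)}\le\|\bv\|_2\wedge\sqrt s\|\bv\|_\infty,\qquad
|\bv^\top\bD|\le\|\bv\|_{(s)}\big(\|\bD\|_2+\|\bD\|_1/\sqrt s\big).
\end{equation}
Second, for a nonnegative function $f$ of $(\X,Y(1))$, Assumptions \ref{a:basic} and \ref{a:feat} give
\begin{equation}\label{e:lab}
\E(\Gamma f)=\E(\gamma f)\le e^{2K}\gamma_N\operatorname*{ess\,sup}\E(f\mid Z).
\end{equation}
Third, suppose that each coordinate $G$ of a random vector in $\mathbb R^d$ satisfies $\E|G|^q\le C^qq!\,\kappa B^{q-1}$ for all integers $q\ge2$. By Bernstein's inequality \citep[Theorem 2.10]{BLM} and a union bound, the centered average of $M$ independent copies has $\ell_\infty$-norm
\begin{equation}\label{e:bern}
\lesssim\sqrt{\kappa B\log d/M}+B\log d/M,
\end{equation}
both in expectation and with probability at least $1-2/d$.

\begin{proof}[Proof of Lemma \ref{l:rho}]
Part (a) holds because $F_j$ is non-increasing. For (b), note that $F_{tj}(\rho_j)\ge\rho_j$ and $F_{tj}(\sqrt t\rho_j)\le\sqrt t\rho_j$, and apply (a).

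For (c), dropping the truncation gives $\rho_j\le j/(Na_N\rho_j)$. Next, $1\wedge x\ge1/(1+1/x)$ and Jensen's inequality give $\rho_j\ge1/(1+n\rho_j/j)$. Thus $\rho_j+n\rho_j^2/j\ge1$, which is impossible if $\rho_j<\frac12\sqrt{j/n}$.

For (d), put $\bar\rho=(Na_N)^{-1/2}$ and $x=1/(N\gamma\bar\rho)$, so that $\E(x)=\bar\rho$. The hypothesis says that $\E[x1\{x>t\}]=o(\bar\rho)$ for each $t>0$. Hence $F_1(\bar\rho)/\bar\rho\to1$, and (a) gives $\rho_1/\bar\rho\to1$. Also $\E(1\wedge x)^2\le t\bar\rho+o(\bar\rho)$ for each $t$, so $\eta_N\to0$.
\end{proof}

\begin{proof}[Verification of the examples]
In Example \ref{x:three}, the PS at $Z=-1,0,1$ has order $\gamma_N/H$, $\gamma_N$ and $H\gamma_N$. So $a_N\asymp\gamma_N/H$. The strata $0$ and $1$ each hold a constant share of the labels, which makes the labeled Gram matrix of $(1,Z)$ well conditioned. The upper bound on $\rho_j$ is Lemma \ref{l:rho}(c). The lower bound follows from $\rho_j\ge\frac13\{1\wedge cjH/(n\rho_j)\}$.

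In Example \ref{x:poly}, for $t\le1$,
\[
\E(1\wedge t\gamma_N/\gamma)=\int_0^1\P(\gamma<t\gamma_N/u)\,du\asymp t^\kappa .
\]
So $F_j(\rho)\asymp\rho$ at $\rho=(j/n)^{\kappa/(1+\kappa)}$, and Lemma \ref{l:rho}(a) applies.

In Example \ref{x:gauss}, put $B=\sqrt{b\log n}$. Then $\gamma_N/\gamma\asymp e^{BZ+B^2/2}$, whose mean has order $n^b$. Write $j=n^{1-v^2}$ and $\rho=n^{-x}$, and define $y$ by $\sqrt b\,y=v^2-x-b/2$. Gaussian integration gives
\[
F_j(\rho)\asymp\E\big[1\wedge e^{B(Z-y\sqrt{\log n})}\big]=
\begin{cases}n^{-y_+^2/2+o(1)},&y\le\sqrt b,\\ n^{b/2-\sqrt b\,y+o(1)},&y\ge\sqrt b.\end{cases}
\]
By Lemma \ref{l:rho}(a), $\rho_j=n^{-x(v)+o(1)}$. Here $x(v)=(v^2-b)/2$ if $v^2\ge2b$, and $x(v)=(\sqrt2v-\sqrt b)_+^2/2$ otherwise. Solving $v^2/2+x(v)=(1-b)/2$ gives $t(b)=1-v^2$.
\end{proof}

\section{Proof of the properties of the pilot estimators}

\begin{proof}[Proof of Theorem \ref{t:pilot}]
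We treat both fits together. Write $\gamma_i=\gamma(\X_i)$. For least squares, put
\[
b=b_m,\quad\vartheta_i=\Gamma_i,\quad\zeta_i=\Gamma_i\varepsilon_i,\quad\Lambda_i(t)=\Gamma_it^2/2 .
\]
For the logistic fit, put
\[
b=b_\gamma,\quad\vartheta_i=\gamma_i,\quad\zeta_i=\Gamma_i-\gamma_i,\quad\Lambda_i(t)=\log(1-\gamma_i+\gamma_ie^t)-\gamma_it .
\]
Up to an additive constant, the loss at error $\bD$ is $\sum_{\mathcal I_1}\{\Lambda_i(\bS_i^\top\bD-b_i)-\zeta_i\bS_i^\top\bD\}$. Let $s_0\le\bar s$ bound the sparsity, let $\bar b=\sup|b|\le K$, and put $\delta_0=\sqrt{s_0\log d/n}=o(1)$.

The function $\Psi(t)=e^{-t}-1+t$ is convex and increasing on $t\ge0$, where it satisfies $t^2/(2+t)\le\Psi(t)\le t^2/2$. Since $\log g'$ is 1-Lipschitz, the logistic $\Lambda_i''(t)$ is within a factor $e^{|t|}$ of $\gamma_i(1-\gamma_i)$. Thus, for both fits,
\begin{equation}\label{e:breg}
\Lambda_i(t)\ge K^{-1}\vartheta_i\Psi(|t|)\ \text{ for all }t,\qquad\Lambda_i(-b_i)\lesssim\vartheta_i\bar b^2 .
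\end{equation}
Define $\M f=n^{-1}\sum_{\mathcal I_1}\vartheta_if(\X_i)$, which has mean $\E(f\mid\Gamma=1)/4$. By Chebyshev's inequality, $\M1\to1/4$ and $\lambda/(A_0\sqrt{n\log d})\to1/2$ in probability.

\emph{Step 1: the score.} By \eqref{e:lab}, the centered vector $\zeta_i\bS_i$ satisfies \eqref{e:bern} with $B=1$ and $\kappa=\gamma_N$. For large $A_0$, it follows that $\|\sum_{\mathcal I_1}\zeta_i\bS_i\|_\infty\le\lambda/2$ with probability tending to one.

\emph{Step 2: a small-ball bound}, in the manner of \citet{Men}. Let $f_\bv=|\bS^\top\bv|\wedge1$. For a unit vector $\bv$ and given $\Gamma=1$, the variable $\bS^\top\bv$ has second moment at least $\sigma^{-2}$. Its fourth moment is bounded by \eqref{e:lab}. The Paley--Zygmund inequality then gives $\E\M f_\bv\ge c_1>0$. Put
\[
G=\sup\big\{|\M f_\bv-\E\M f_\bv|:\ \|\bv\|_1\le c_2\sqrt{n/\log d}\big\}.
\]
We have $\vartheta_if_\bv(\X_i)=|\vartheta_i\bS_i^\top\bv|\wedge\vartheta_i$. With independent random signs $\epsilon_i$, symmetrization, contraction and \eqref{e:bern} give
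\[
\E G\le4c_2\sqrt{n/\log d}\ \E\Big\|n^{-1}\sum_{\mathcal I_1}\epsilon_i\vartheta_i\bS_i\Big\|_\infty\lesssim c_2 .
\]
Replacing observation $i$ changes $G$ by at most $(\vartheta_i+\vartheta_i')/n$. So $\Var(G)\lesssim1/n$ by the Efron--Stein inequality. For small $c_2$, we get $G\le c_1/2$ with probability tending to one. On this event, every unit vector has $\M f_\bv\ge c_1/2$ or $\|\bv\|_1>c_2\sqrt{n/\log d}$. By homogeneity,
\begin{equation}\label{e:sb}
\|\bv\|_2\lesssim\M|\bS^\top\bv|+\sqrt{\log d/n}\,\|\bv\|_1\quad\text{for all }\bv .
\end{equation}

\emph{Step 3: the basic inequality.} Compare the penalized objective at the fitted error $\bD$ with its value at zero. Step 1 and \eqref{e:breg} give
\begin{equation}\label{e:basic}
K^{-1}\M\Psi(|\bS^\top\bD-b|)+\frac{\lambda}{2n}\|\bD\|_1\le C\bar b^2+\frac{2\lambda}{n}\sqrt{s_0}\|\bD\|_2 .
\end{equation}
The right side is at most a constant times $y:=\bar b^2+\delta_0\|\bD\|_2$. Jensen's inequality and the lower bound on $\Psi$ yield $\M|\bS^\top\bD-b|\lesssim\sqrt y+y$. Now \eqref{e:sb} gives
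\[
\|\bD\|_2\lesssim\bar b+\sqrt y+y\lesssim\bar b+\sqrt{\delta_0\|\bD\|_2}+\delta_0\|\bD\|_2 .
\]
Since $\delta_0\to0$, we conclude that $\|\bD\|_2\lesssim\bar b+\delta_0$. For the correct model, $\bar b=0$ and $s_0=s$, and \eqref{e:basic} also gives the $\ell_1$ bound.
\end{proof}

\section{Proof of the properties of the twice-truncated estimator}

Condition on the first fold, within the event of Theorem \ref{t:pilot}. Put
\[
r:=m-\bS^\top\wh\ba=b_m-\bS^\top\bD_\alpha,\qquad D:=\exp(2K+|\bS^\top\bD_\beta|).
\]
Then $\wh r=r+\varepsilon$ when $\Gamma=1$. Since $\log g$ is 1-Lipschitz, the ratio of any two of $\gamma$, $\wh\gamma$ and $\bar\gamma$ is at most $D$. By Assumption \ref{a:feat}, each conditional moment $\E(D^q\mid Z)$ is bounded.

Call a function of $(\X,Y(1))$ \emph{regular} if its $\psi_2$-norm given $Z$ is bounded by a constant. The variables $r$ and $\varepsilon$ are regular. So are $\bS^\top\bv$ for $\|\bv\|_2\lesssim1$, and $\bS^\top\bD/\delta$ for the error $\bD$ of the correct model. Sums, and products with bounded functions, preserve regularity.

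Write $\omega_j=\wh\gamma\wh w_j\in(0,1]$. The definitions give
\begin{equation}\label{e:point}
\gamma\wh w_j=\omega_j\gamma/\wh\gamma\le D,\qquad
1-\omega_j\le1\{\wh h_j=1\},\qquad
\wh w_1/M=4\wh\rho_1\wh h_1,\qquad
\omega_k\le\omega_1 .
\end{equation}
The last relation uses Lemma \ref{l:rho}(b) for the empirical law of $\wh\gamma$.

\begin{lemma}[Truncation levels]\label{l:mom}
With probability tending to one, the second fold is such that $\wh\rho_j\asymp\rho_j$ for $j\in\{1,k\}$, and the following holds. If $f$ is a product of a fixed number of regular variables and powers of $D$, then
\[
\E|f|\lesssim1,\qquad\E(\wh h_j|f|)\lesssim\rho_j,\qquad\E(\wh h_1^2|f|)\lesssim\eta_N\rho_1,\qquad\E(\wh h_1/D)\gtrsim\rho_1 .
\]
\end{lemma}

\begin{proof}
The function $\bar h_j=1\wedge j/(N\bar\gamma\rho_j)$ depends only on $Z$ and is within a factor $e^K$ of $h_j$. The variable $1\wedge j/(N\wh\gamma\rho_j)$ lies between $\bar h_j/D$ and $D\bar h_j$. Conditioning on $Z$, and using $\E(D^{-1}\mid Z)\ge1/\E(D\mid Z)$, shows that its mean has order $\rho_j$. Its average over $\mathcal I_2$ has variance $O(\rho_j/N)$, which is $o(\rho_j^2)$ by Lemma \ref{l:rho}(c). Lemma \ref{l:rho}(a) for the empirical law now gives $\wh\rho_j\asymp\rho_j$.

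On this event, $\bar h_j/D\lesssim\wh h_j\lesssim D\bar h_j$. The four bounds follow by conditioning on $Z$ and applying H\"older's or Jensen's inequality.
\end{proof}

From now on we also condition on such a second fold.

\begin{lemma}[Sparse averages]\label{l:conc}
Let $f$ be regular and $l\in\{3,4\}$. With probability tending to one,
\[
\|(\P_l-\E)(Qf\bS)\|_{(s)}\lesssim
\begin{cases}\delta,&Q=1\text{ or }Q=\Gamma/\gamma_N,\\ \rho_k,&Q=\Gamma\wh w_k.\end{cases}
\]
\end{lemma}

\begin{proof}
Let $G$ be a coordinate of $f\bS$. It is sub-exponential given $Z$, so the Cauchy--Schwarz inequality gives $\E(D^2|G|^q\mid Z)\le C^qq!$. For the first two choices of $Q$, \eqref{e:lab} shows that \eqref{e:bern} applies with $\kappa=1$ and $B=1/\gamma_N$. The $\ell_\infty$-norm is then $O(\sqrt{\log d/n})=O(\delta/\sqrt s)$.

For the third choice and $q\ge2$,
\[
\gamma\wh w_k^q\le D(N\wh\rho_k/k)^{q-1}\wh h_k\le C^qD^2(N\rho_k/k)^{q-1}\bar h_k .
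\]
So \eqref{e:bern} applies with $\kappa=\rho_k$ and $B=N\rho_k/k$. It gives an $\ell_\infty$-norm of order $\rho_k/\sqrt s+\rho_k/s$. Finally, apply \eqref{e:norm}.
\end{proof}

Define
\[
u:=r-\wh\mu,\qquad\mathcal L:=\P_4\big[\wh w_1\{(\Gamma-\gamma)u+\Gamma\varepsilon\}\big].
\]
We use repeatedly that $\delta\le2\rho_k$ and $n^{-1/2}\le2\rho_1$, by Lemma \ref{l:rho}(c).

\begin{lemma}[Expansion]\label{l:exp}
On $\PDR(s)$,
\begin{gather}
\P_4(1+u^4)=O_p(1),\qquad\P_4\{\wh h_1(1+u^4)\}=O_p(\rho_1),\label{e:u}\\
\wh\theta_1-\theta_1=\mathcal L+O_p\big(\delta\rho_k+\sqrt{\eta_N}\rho_1+n^{-1/2}\big).\label{e:exp}
\end{gather}
\end{lemma}

\begin{proof}
Assumptions \ref{a:feat} and \ref{a:approx} give $\P_4m-\theta_1=O_p(n^{-1/2})$. Direct calculation gives
\begin{equation}\label{e:id}
\wh\theta_1-\P_4m=\P_4\big[\{\Gamma(\wh w_1+\wh\xi)-1\}u\big]+\P_4\big[\Gamma(\wh w_1+\wh\xi)\varepsilon\big].
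\end{equation}
By Lemma \ref{l:mom} and Markov's inequality, $\P_4\{\nu(1+r^4)\}=O_p(1)$. Hence \eqref{e:u} follows once we show that $\mu=r$ or $\mu=0$ is feasible in \eqref{e:mu}. All feasibility statements below hold with probability tending to one, for large $A$.

\emph{Case 1: the PS model is correct.} Put $t=\bS^\top\bD_\beta$, so that $t/\delta$ is regular. By \eqref{e:point},
\[
|\gamma\wh w_k-1|\le D(|t|+\wh h_k).
\]
Test against unit vectors and use Lemma \ref{l:mom}. For every regular $f$, this gives
\[
\|\E\{(\gamma\wh w_k-1)f\bS\}\|_2\lesssim\delta+\rho_k\lesssim\rho_k .
\]
Take $f=1$ and $f=(1-\wh\gamma)r$, and apply Lemma \ref{l:conc} to the averages in \eqref{e:mu} and \eqref{e:xi}. It follows that $\xi=0$ and $\mu=r$ are feasible. Therefore $\Gamma\wh\xi=0$ and $\|\P_4(u\widetilde\bS)\|_{(s)}\le2A\wh\rho_k$. The right side of \eqref{e:id} becomes $\mathcal L+\P_4\{(\gamma\wh w_1-1)u\}$.

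Since $|g''|\le g$, Taylor expansion at the fitted log-odds gives $|\gamma/\wh\gamma-1+(1-\wh\gamma)t|\le t^2e^{|t|}$. With \eqref{e:point}, we obtain
\[
|\gamma\wh w_1-1+\widetilde\bS^\top\bD_\beta|\le Dt^2+D\wh h_1^{3/2}.
\]
There are three terms to bound. By \eqref{e:norm} and Theorem \ref{t:pilot}, $|\bD_\beta^\top\P_4(u\widetilde\bS)|\lesssim\delta\rho_k$. By Lemma \ref{l:mom} and \eqref{e:u},
\begin{align*}
\P_4(Dt^2|u|)&\le\{\P_4(D^2t^4)\,\P_4(u^2)\}^{1/2}=O_p(\delta^2),\\
\P_4(D\wh h_1^{3/2}|u|)&\le\{\P_4(D^2\wh h_1^2)\,\P_4(\wh h_1u^2)\}^{1/2}=O_p(\sqrt{\eta_N}\rho_1).
\end{align*}
This proves \eqref{e:exp}.

\emph{Case 2: the OR model is correct.} Now $r=-\bS^\top\bD_\alpha$, and $r/\delta$ is regular. The mean of $\Gamma\wh w_k\wh r\widetilde\bS$ is $\E(\gamma\wh w_kr\widetilde\bS)$, which has norm $O(\delta)$. By Lemma \ref{l:conc}, $\mu=0$ is feasible. So $\wh\mu=0$ and $u=r$.

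Let $\mathbf b=\E\{(1-\gamma\wh w_k)\bS\}$ and $\Sigma=\E(\bS\bS^\top\mid\Gamma=1)$. Then $\|\Sigma^{-1}\mathbf b\|_2\lesssim1$. The function $\xi^*=\bS^\top\Sigma^{-1}\mathbf b/\gamma_N$ satisfies $\E[\{\Gamma(\wh w_k+\xi^*)-1\}\bS]=0$. By Lemma \ref{l:conc} it is feasible in \eqref{e:xi}. Hence $\P_4(\Gamma\wh\xi^2)\le\P_4(\Gamma\xi^{*2})=O_p(1/\gamma_N)$. The right side of \eqref{e:id} equals $\mathcal L$ plus
\[
\P_4[\{\Gamma(\wh w_k+\wh\xi)-1\}r]+\P_4\{\Gamma(\wh w_1-\wh w_k)r\}+\P_4(\Gamma\wh\xi\varepsilon)-\P_4\{\wh w_1(\Gamma-\gamma)r\}.
\]
The first term is $O_p(\delta\rho_k)$ by \eqref{e:xi} and \eqref{e:norm}. For the second, \eqref{e:point} gives $0\le\gamma(\wh w_1-\wh w_k)\le D\wh h_k$. Its expected absolute value is thus $O(\delta\rho_k)$, by Lemma \ref{l:mom}. The third is centered given $(\X_i,\Gamma_i)_{\mathcal I_4}$, with conditional variance $O_p(1/n)$. The fourth is centered, with variance at most $4\wh\rho_1\E(D\wh h_1r^2)\lesssim\delta^2\rho_1^2$. This proves \eqref{e:exp}.
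\end{proof}

\begin{proof}[Proof of Theorem \ref{t:upper}]
Let $\mathcal G$ be generated by the first three folds and the covariates of the fourth. The variables $u_i$ and $a_i:=\wh w_1(\X_i)/M$ are $\mathcal G$-measurable. Given $\mathcal G$, the statistic $\mathcal L$ is a sum of independent centered terms, with variance
\[
V=\sum_{\mathcal I_4}a_i^2\gamma_i\{(1-\gamma_i)u_i^2+\Var(\varepsilon_i\mid\X_i)\}.
\]
By \eqref{e:point}, Lemma \ref{l:mom} and \eqref{e:u},
\[
V\lesssim\rho_1\P_4\{D\wh h_1(1+u^2)\}\lesssim\rho_1\big[\P_4(D^2\wh h_1)\,\P_4\{\wh h_1(1+u^4)\}\big]^{1/2}=O_p(\rho_1^2).
\]
So $\mathcal L=O_p(\rho_1)$, and \eqref{e:exp} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:clt}]
The remainder in \eqref{e:exp} is now $o_p(\rho_1)$. By \eqref{e:point}, $\gamma\wh w_1\ge(1-\wh h_1)/D$. Assumption \ref{a:noise} therefore gives
\[
V\gtrsim\rho_1\{\P_4(\wh h_1/D)-\P_4(\wh h_1^2)\}.
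\]
By Lemma \ref{l:mom}, the first average has mean of order $\rho_1$ and variance $O(\rho_1/N)$. The second is $O_p(\eta_N\rho_1)$. So $V\gtrsim\rho_1^2$ with probability tending to one.

The conditional third absolute moments of the terms of $\mathcal L$ sum to at most a constant times
\begin{align}
\sum_{\mathcal I_4}a_i^3\gamma_i(1+|u_i|^3)&\lesssim\rho_1^2\,\P_4\{D\wh h_1^2(1+|u|^3)\}\notag\\
&\lesssim\rho_1^2\{\P_4(D^4\wh h_1^2)\}^{1/4}\big[\P_4\{\wh h_1(1+u^4)\}\big]^{3/4}=O_p(\eta_N^{1/4}\rho_1^3).\label{e:third}
\end{align}
The second line uses H\"older's inequality and $\wh h_1\le1$. Lyapunov's theorem given $\mathcal G$, followed by bounded convergence, shows that $\mathcal L/\sqrt V\xrightarrow{d}\mathcal N(0,1)$.

Finally, $\wh V=\sum_{\mathcal I_4}a_i^2\Gamma_i(u_i+\varepsilon_i)^2$, and
\[
0\le\E(\wh V\mid\mathcal G)-V=\sum_{\mathcal I_4}a_i^2\gamma_i^2u_i^2\le M^{-1}\P_4(D^2u^2)=O_p(1/N)=o_p(\rho_1^2).
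\]
Independent centered variables satisfy $\E|\sum G_i|^{3/2}\le2\sum\E|G_i|^{3/2}$ \citep{vBE}. With \eqref{e:third}, this gives $\wh V-\E(\wh V\mid\mathcal G)=o_p(\rho_1^2)$. Hence $\wh V/V\to1$ in probability.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:grow}]
We track the dependence on $\sigma$ in the proofs above. In the proof of Theorem \ref{t:pilot}, the score bound and the constants $1/c_1$ and $1/c_2$ are polynomial in $\sigma$. Chebyshev's inequality in Step 2 and the absorption of $\delta_0\|\bD\|_2$ in Step 3 remain valid, because $1/n$ and $\delta_0$ are smaller than every negative power of $\log n$. Thus $\|\bD_\alpha\|_2$ and $\|\bD_\beta\|_2/\delta$ are bounded by a power of $\log n$.

In particular $\sigma\|\bD_\beta\|_2\to0$, so the conditional moments of $D$ stay bounded. These are the only constants that could depend exponentially on $\sigma$. Every other constant comes from H\"older's or Bernstein's inequality, applied to a fixed number of regular variables. Their $\psi_2$-norms are now bounded by powers of $\log n$. Lemmas \ref{l:mom} and \ref{l:conc}, Case 1 of Lemma \ref{l:exp}, and the bound on $V$ therefore hold up to such powers.
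\end{proof}

\section{Proof of the lower bounds}

\begin{proof}[Proof of Theorem \ref{t:lower}]
Let $h_j$ be computed from the base PS. We specify laws of $(\X,\Gamma,\Gamma Y)$ and complete them as follows. Given $\X$, let $Y(1)$ follow its labeled conditional law, independently of $\Gamma$. When $\Gamma=0$, draw $(T,R)$ uniformly from the three remaining values. Let $Y(0)$ be an independent standard normal. The independence conditions of Assumption \ref{a:basic} then hold, and the added observations carry no information.

\emph{Step 1: the term $\rho_1$.} Let $\W$ be an independent standard normal vector, let $\gamma=\gamma_0$, and let the noise be standard normal. Compare $m=0$ with $m=h_1/2$. Both laws lie in $\PPS(d_0)^\circ$. By \eqref{e:h}, their targets differ by $\rho_1/2$, and the Kullback--Leibler divergence between the samples is at most $1/8$. The total variation distance is thus at most $1/4$. Under one of the two laws, any estimator errs by at least $\rho_1/4$ with probability at least $3/8$.

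\emph{Step 2: the alternatives.} Fix a small constant $c_*\le1/64$, and put $\tau=c_*\delta$ and $h(z)=c_*h_k(z)$. For a unit vector $\bv$, define a law $P_\bv$ as follows. The pair $(Z,\Gamma)$ follows the base design. Write $G=\bv^\top\W$. The part of $\W$ orthogonal to $\bv$ is standard normal and independent of the rest. Given $Z$ and $\Gamma=0$, $G$ is standard normal. Given $Z=z$ and $\Gamma=1$, the pair $(G,Y)$ has density $\ell_z(x,y)\phi(x)\phi(y)$, where
\begin{align*}
\text{in case (a):}\quad&\ell_z(x,y)=\{1+h(z)\sgn x\}\exp(\tau xy-\tau^2x^2/2),\\
\text{in case (b):}\quad&\ell_z(x,y)=\exp(\tau x-\tau^2/2)\exp\{h(z)y\sgn x-h(z)^2/2\}.
\end{align*}
The noise is standard normal in both cases. Bayes' rule gives
\begin{align*}
\text{in case (a):}\quad&m=\tau G,&&\logit\gamma=\logit\gamma_0+\log(1+h\sgn G),\\
\text{in case (b):}\quad&m=h\sgn G,&&\logit\gamma=\logit\gamma_0+\tau G-\tau^2/2 .
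\end{align*}
Draw $\bv=1_J/\sqrt{s'}$, where $s'=s-d_0\ge s/2$ and $J$ is a uniform subset of $s'$ of the $d-d_0$ coordinates. Then the OR is $s$-sparse linear in case (a), and the PS is $s$-sparse logistic in case (b).

\emph{Step 3: the null law and the gap.} Put $\bar\ell_z(y)=\int\ell_z(x,y)\phi(x)\,dx$. Under $P_0$, the pair $(Z,\Gamma)$ follows the base design, and $Y$ has density $\bar\ell_z\phi$ given $Z=z$ and $\Gamma=1$. The vector $\W$ is standard normal and independent of the rest. So the PS of $P_0$ is $\gamma_0$, and its OR is
\[
\bar m=\sqrt{2/\pi}\,\tau h\ \text{ in case (a)},\qquad\bar m=\{2\Phi(\tau)-1\}h\ \text{ in case (b)}.
\]
In both cases $\bar m\ge\tau h/2$. Under $P_\bv$, we have $\E(m\mid Z,\Gamma=1)=\bar m$. Also $\E(m\mid Z,\Gamma=0)=0$, because $m$ is odd in $G$. Consequently,
\begin{equation}\label{e:gap}
\theta_1(P_0)-\theta_1(P_\bv)=\E\{(1-\gamma_0)\bar m\}\ge\tfrac38c_*^2\,\delta\rho_k ,
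\end{equation}
and this gap does not depend on $\bv$.

\emph{Step 4: indistinguishability.} The likelihood ratio of one observation is
\[
L_\bv=1-\Gamma+\Gamma\,\ell_Z(\bv^\top\W,Y)/\bar\ell_Z(Y).
\]
For fixed $(z,y)$, the function $f=\ell_z(\cdot,y)/\bar\ell_z(y)-1$ has Gaussian mean zero. Let $f_q$ be its coefficients in the orthonormal Hermite basis. For $t=\bv^\top\bv'\in[0,1]$,
\[
\E\{f(\bv^\top\W)f(\bv'^\top\W)\}=\sum_{q\ge1}t^qf_q^2\le t\int f^2\phi .
\]
Hence $\E_0(L_\bv L_{\bv'})\le1+t\chi$, where
\[
\chi=\E\Big[\gamma_0(Z)\int\frac{\Var_{x\sim\phi}\{\ell_Z(x,y)\}}{\bar\ell_Z(y)}\phi(y)\,dy\Big].
\]
The variance is at most $\int(\ell_z-1)^2\phi(x)\,dx$, and $1/\bar\ell_z\le\int\ell_z^{-1}\phi(x)\,dx$ by Jensen's inequality. By the Cauchy--Schwarz inequality, the inner integral is at most $\|\ell_z-1\|_4^2\|\ell_z^{-1}\|_2$, with norms taken under $\phi\otimes\phi$. In both cases,
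\[
|\log\ell_z(x,y)|\le2\{\tau+h(z)\}(1+x^2+y^2),\qquad\tau+h(z)\le1/32 .
\]
Since $|\ell-1|\le|\log\ell|\,e^{|\log\ell|}$, the inner integral is at most an absolute constant times $\tau^2+h(z)^2$. By \eqref{e:h},
\[
N\chi\le Cc_*^2\{n\delta^2+N\E(\gamma_0h_k^2)\}\le2Cc_*^2k .
\]

Let $\bar P$ be the mixture of the laws $P_\bv^{\otimes N}$, and let $J'$ be an independent copy of $J$. Then $t=|J\cap J'|/s'$ and $k/s'\le2\log d$. The moment generating function of a hypergeometric variable is at most that of the matching binomial \citep[Theorem 4]{Hoef}. Therefore
\[
1+\chi^2(\bar P,P_0^{\otimes N})\le\E\,e^{N\chi t}\le\E\,d^{\,4Cc_*^2|J\cap J'|}\le\exp\Big(\frac{s^2d^{\,4Cc_*^2}}{d-d_0}\Big).
\]
Choose $c_*$ with $4Cc_*^2<1-2c_0$. The right side then tends to one, so $\mathrm{TV}(\bar P,P_0^{\otimes N})\to0$.

\emph{Step 5: membership in the classes.} In case (b), replace $P_\bv$ by its conditional law given $|G|\le1/\tau$. This leaves $m$, $\gamma$ and the noise unchanged. Since $k\log N\le n$, the discarded event has probability at most $2e^{-1/(8\tau^2)}\le2N^{-2}$, given any value of $(Z,\Gamma)$. The law of the sample changes by at most $2/N$ in total variation. The target changes by at most $4N^{-2}=o(\delta\rho_k)$, by the same amount for every $\bv$. So Steps 3 and 4 remain valid, with a smaller constant in \eqref{e:gap}. Case (a) needs no conditioning.

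Every law now has $\gamma/\gamma_0\in[1/3,3]$, so $\gamma\le3/4$ and we may take $\bar\gamma=\gamma_0$. The law of $Z$ has density $1+o(1)$, uniformly, relative to the base law. By Lemma \ref{l:rho}(a), $n$ and all the $\rho_j$ are within a factor of four of their base values. The misspecification terms are bounded. The noise under $P_0$ is a standard normal plus an independent centered sub-Gaussian variable, so Assumption \ref{a:noise} holds.

Given $Z$, the vector $\U$ is fixed and $\W$ is sub-Gaussian with an absolute constant. Given $Z$ and $\Gamma=1$, $\W$ has covariance at least $I/2$ and a mean $\mathbf m_Z$ of norm at most one. Using $(x+y)^2\ge x^2/8-y^2/4$, we get
\begin{align*}
\E\{(\mathbf a^\top\U+\mathbf b^\top\W)^2\mid\Gamma=1\}
&\ge\|\mathbf b\|_2^2/2+\E\{(\mathbf a^\top\U+\mathbf b^\top\mathbf m_Z)^2\mid\Gamma=1\}\\
&\ge\|\mathbf b\|_2^2/4+\|\mathbf a\|_2^2/(9\sigma_0^2)
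\end{align*}
for large $N$. This verifies Assumption \ref{a:feat}, and the same argument covers the laws of Step 1. Hence $P_0\in\PPS(d_0)^\circ$. Also $P_\bv\in\POR(s)^\circ$ in case (a), and $P_\bv\in\PPS(s)^\circ$ in case (b).

\emph{Step 6: conclusion.} Testing $P_0^{\otimes N}$ against $\bar P$ shows that, under one of these laws, any estimator errs by at least half the gap with probability at least $1/2-o(1)$. Together with Step 1, this proves (i).

For (ii), pass to a subsequence on which $\delta\rho_k\ge c\rho_1$, and suppose that $(\widetilde\theta,\widetilde V)$ exists. Define
\[
T_0=\{\widetilde\theta-\theta_1(P_0)\}/\widetilde V^{1/2},\qquad T_1=\{\widetilde\theta-\theta_1(P_\bv)\}/\widetilde V^{1/2}.
\]
By uniformity, $T_1$ is asymptotically standard normal under $\bar P$. By Step 4, the same holds under $P_0$. Since $T_0$ is also asymptotically standard normal under $P_0$, we get $\E_0\{\Phi(T_1)-\Phi(T_0)\}\to0$. But $T_1-T_0$ is positive and bounded away from zero in probability, by \eqref{e:gap} and $\widetilde V=O_p(\rho_1^2)$. As $T_0$ is tight, the same expectation stays bounded away from zero. This is a contradiction.
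\end{proof}

\begin{proof}[Proof of Corollary \ref{c:price}]
The rate over the union follows from Theorems \ref{t:upper} and \ref{t:lower}. Over $\PPS(d_0)^\circ$, Theorem \ref{t:upper} and Lemma \ref{l:rho}(b) give the upper bound $\rho_1(1+d_0\log d/\sqrt n)\lesssim\rho_1$. Step 1 above gives the lower bound.

Over $\POR(s)^\circ$, use residual balancing. That is, set $\wh w_1=\wh w_k=\wh\mu=0$ and use the tolerance $A\delta$ in \eqref{e:xi}. As in Case 2 of Lemma \ref{l:exp}, $\xi^*$ is feasible, now by the first bound of Lemma \ref{l:conc}. The two terms of \eqref{e:id} are then $O_p(\delta^2)$ and $O_p(n^{-1/2})$.

For the matching lower bound, repeat Step 1 with the constant $n^{-1/2}$ in place of $h_1$. Then repeat case (a) of Steps 2--6 with $h\equiv\tau$. The bound $N\chi\le2Cc_*^2k$ still holds, and the gap has order $\delta^2$. The null OR is now constant, so all the laws lie in $\POR(s)^\circ$.

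Finally, $\rho_k\le1\wedge\sqrt k\rho_1$ gives
\[
\frac{\delta\rho_k}{\rho_1\vee\delta^2}\le\min\Big\{\frac{k}{\sqrt n},\sqrt{\frac nk}\Big\}\le n^{1/6}.
\]
The last claim follows by substitution in Example \ref{x:three}.
\end{proof}

\end{document}
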